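\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}

\title{Verifying Smooth Structural Change in Cointegrated Systems:\\ Honest Confidence Bands and Their Exact Range of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric inference on a time-varying cointegrating relation usually starts by assuming that the relation changes smoothly. This paper shows that the assumption can be checked from the data instead. We study a driftless vector error-correction model of known rank with non-random time-varying coefficients, independent sub-Gaussian innovations, uniformly stable transitory dynamics and Lipschitz common-trend weights. We construct a confidence band for the post-intervention cointegrating vectors whose coverage is uniform over all bounded paths in this model, with no continuity condition. If the path happens to be Lipschitz, the band has width of order $T^{-4/9}(\log T)^{1/3}$. With two or more common trends, no band does better in order, even when the path is known to be Lipschitz. For such systems we also find the optimal width at every H\"older smoothness $s\ge\max(1,s_0)$ when coverage is required over smoothness $s_0>1/2$, or over all paths. The wider coverage requirement costs nothing in order exactly when $s\le s_0+\sqrt{s_0^2+s_0/2}$ in the first case, and $s<(1+\sqrt2)/2$ in the second. In ordinary nonparametric regression no such range exists. The results give a test with non-smoothness as its null hypothesis, and a band that tolerates jumps and kinks at unknown dates.
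\end{abstract}

\section{Introduction}

A cointegrated system ties several trending series together through a small number of equilibrium relations \citep{EG87,Joh91}. Wars, crises and policy reforms can move these relations. When the date of such an event is known, the empirical questions are how far the equilibrium has moved since that date, and whether it has moved gradually.

One line of work describes the movement by discrete breaks \citep{GH96,Seo98}. Another describes it by a smooth function of time, estimated by series methods \citep{PH99,BM10} or by kernels \citep{PLG17,LPG16,LPG20}. In both, the type of change is chosen before the data are analysed, and inference is justified only if the choice is right.

\citet{LW26} ask the data to make this choice. They fit a vector error-correction model (VECM) locally after a known intervention and test the null hypothesis that the long-run matrix is continuously differentiable. In a system with three variables and two common trends, the test does not reject, and they read the change as gradual. A non-rejection, however, comes with no bound on the probability that this reading is wrong. Such a bound requires a procedure that remains valid when the path is not smooth.

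Classical theory suggests that no useful procedure of this kind exists. A confidence band is called \emph{honest} over a class if its coverage is uniform over the class \citep{Li89}. In nonparametric regression and density estimation, an honest band must have the width dictated by the roughest functions in the class, even when the truth is very smooth \citep{Low97,CL04,GW08,HN11}. Data can demonstrate roughness but cannot rule it out \citep{Don88}.

This paper shows that cointegrated systems behave differently. The reason is that the stochastic trend is a large random vector which multiplies the coefficient. Any fixed irregularity of the path is therefore unlikely to stay out of the residuals. With two or more trends, estimation is much harder than this detection problem, because over a short window the trend points in almost a single direction. Irregularities can then be excluded at a finer resolution than that at which the path can be estimated.

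We obtain three results under the assumptions of Section~\ref{sec:ass}. These fix the rank, exclude drift, and require non-random coefficients, independent sub-Gaussian innovations, uniform stability and Lipschitz common-trend weights. First, we construct a band that is honest with no continuity condition on the cointegrating vectors, the speed of adjustment or the innovation variances. It narrows automatically when the cointegrating vectors are smooth. Second, with at least two common trends its width is optimal up to a constant, including the logarithmic factors. Writing $\theta=2s/(2s+1)$, the optimal width at H\"older smoothness $s\ge1$ is of order
\[
T^{-\theta^2}(\log T)^{\theta/2}+\sqrt{\log T/T}.
\]
The first term is unavoidable even if $s$ is known. The second is the entire price of dropping the smoothness assumption, and it is negligible for Lipschitz paths. We also determine the price when some smoothness is maintained, and hence the exact range of adaptation for $s\ge1$. Third, we give a test whose rejection is evidence for smoothness, and a version of the band that stays narrow away from a bounded number of breaks at unknown dates.

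Section~\ref{sec:model} sets out the model, the band and the assumptions. Section~\ref{sec:theory} contains the main theorems, and Section~\ref{sec:test} the testing procedures. Section~\ref{sec:concl} concludes. All proofs are in Appendix~A.

\section{Cointegrating model with unrestricted change}\label{sec:model}

The closest work on estimation is that of \citet{PLG17}. They discovered that, with several integrated regressors, the local signal matrix is asymptotically of rank one, so that kernel estimators converge at different rates in different directions. \citet{LPG16} give uniform rates, and \citet{LPG20} develop inference for more general regressors. These papers maintain smoothness of the coefficient. \citet{GPY23} prove a Granger representation and develop inference for a VECM with smoothly varying short-run coefficients, but hold the cointegrating vectors fixed. \citet{LW26} let these vectors vary smoothly, and take the limit of the level process as an assumption.

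The closest work on confidence bands is that of \citet{HN11}. They show that the existence of adaptive bands is governed by a minimax testing rate. In their model this rate equals the estimation rate of the rougher class, so some functions must be removed from the parameter space. Self-similarity conditions serve the same purpose \citep{GN10,CCK14}. For $L^2$ confidence balls, testing is easier than estimation, and adaptation is possible over a range $[s_0,2s_0]$ \citep{Bar04,RV06}. We use the same link between testing and adaptation. Here a gap between the two rates appears in the supremum norm, and no functions are removed.

\subsection{Model setup and identification}

Let $X_t=(y_t',x_t')'$, with $y_t\in\mathbb R^r$, $x_t\in\mathbb R^d$, $r,d\ge1$ and $p=r+d$, satisfy
\begin{equation}\label{eq:vecm}
\Delta X_t=\alpha_t\beta_t'X_{t-k}+\sum_{i=1}^{k-1}\Gamma_{i,t}\Delta X_{t-i}+\varepsilon_t,\qquad t=1,\dots,T.
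\end{equation}
The rank $r$ and the lag order $k$ are known. The coefficients are unknown and non-random, and may depend on $T$. We normalise
\[
\beta_t'=(I_r,\,-B_t),\qquad \beta_{\perp,t}=\begin{pmatrix}B_t\\ I_d\end{pmatrix},
\]
so that the equilibrium at date $t$ is $y=B_tx$ and there are $d$ common trends. The intervention occurs at $t^*=\lfloor\delta^*T\rfloor$, with $\delta^*\in(0,1)$ fixed. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_I=\max_{t\in I}\|v_t\|$.

A \emph{band} consists of estimates $\widehat B_t$ and a half-width $\widehat w\in[0,\infty]$. It \emph{covers} if
\[
\|\widehat B_t-B_t\|\le\widehat w\qquad\text{for all }t^*\le t\le T.
\]
Two rates appear throughout. With $\theta(s)=2s/(2s+1)$, let
\begin{equation}\label{eq:rates}
w_T(s)=T^{-\theta(s)^2}(\log T)^{\theta(s)/2},\qquad
\eta_T(s_0)=\begin{cases}\sqrt{\log T/T},& s_0=0,\\[2pt] \big(\sqrt{\log T}/T\big)^{\theta(s_0)},& s_0>1/2.\end{cases}
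\end{equation}
Here $s$ is the actual smoothness of the path and $s_0$ is the smoothness that the investigator is prepared to assume. The value $s_0=0$ means that none is assumed.

\subsection{Local estimation and the confidence band}\label{sec:band}

Fix $s_0\in\{0\}\cup(1/2,\infty)$, put $s_1=\max(1,s_0)$, and fix an integer $q\ge s_1$. Let $\eta=\eta_T(s_0)$ and $\ell=\lceil\log T/(T\eta^2)\rceil$, so that $\ell=1$ when $s_0=0$. For a trial value $s\in[s_1,q]$, put $\theta=\theta(s)$, $w=w_T(s)$ and
\[
m=\lceil T^{2\theta-1}\rceil,\qquad K=\lceil T^{2(1-\theta)^2}(\log T)^{1-\theta}\rceil,\qquad n=3(q+1)mK.
\]
Cover $\{t^*,\dots,T\}$ by windows $W=\{\tau,\dots,\tau+n\}$ with $\tau=t^*,t^*+n,\dots$, shifting the last window back so that it ends at $T$.

Each window is divided into $K$ blocks by the dates $t_b=\tau+3(q+1)m(b-1)$, $b=1,\dots,K+1$. Block $b$ contains the sets of $m$ consecutive dates
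\[
I_{b,i}=t_b+(3i+2)m+\{1,\dots,m\}\quad(0\le i\le q),\qquad J_b=t_b+3qm+\{1,\dots,m\}.
\]
Thus $J_b$ comes after $I_{b,q-1}$ and is separated from $I_{b,q}$ by a gap of $m$ dates. For a sequence $v$, define
\[
\psi_b(v)=\sum_{i=0}^q(-1)^{q-i}\binom qi\frac1m\sum_{t\in I_{b,i}}v_t,\qquad z_b=\sum_{t\in J_b}\Delta x_t .
\]
From now on, \emph{polynomial} means a polynomial in $t$ of degree less than $q$. The filter $\psi_b$ annihilates polynomials. For an interval of dates $I$, let $\cP_I$ be the least-squares projection onto polynomials on $I$, applied entry by entry.

For $r\times d$ matrix polynomials $P$ and $Q$, put $e_t=y_t-P(t)x_t$ and
\[
\bar e=\Big(\frac1K\sum_{b=1}^K\|\psi_b(e)\|^2\Big)^{1/2},\qquad Z(Q)=\frac1K\sum_{b=1}^K\psi_b(e)'Q(t_b)z_b .
\]
Let $\lambda\ge1$ be a constant and let $\kappa$ be the bound in Section~\ref{sec:ass}. Call $P$ \emph{admissible} on $W$ if $\|P\|_W\le2\kappa$ and
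\begin{itemize}
\item[(C1)] $\|X_t-X_{t'}\|\le\lambda\sqrt{|t-t'|\log T}$ for all $\tau-k\le t,t'\le\tau+n$;
\item[(C2)] $\sqrt m\,\bar e\le\lambda$;
\item[(C3)] $|Z(Q)|\le\lambda mw$ for every polynomial $Q$ with $\|Q\|_W\le1$;
\item[(C4)] $\|\cP_I(e-\cP_We)\|_I\le\lambda\sqrt T(w+\eta)$ for every interval $I\subset W$ of $\ell$ dates.
\end{itemize}
The admissible polynomials form a compact convex set. The window is \emph{accepted} if this set is non-empty, and its estimate is then the element with the smallest sum of squared entries over $W$. At a date lying in more than one accepted window, we use the earliest.

Let $s$ run through the grid $\{s_1+j/\log T:j=0,1,\dots\}\cap[s_1,q]$ in increasing order, stopping as soon as some window is rejected. Let $\widehat s$ be the last value at which all windows were accepted. Take $\widehat B_t$ from the estimates at $\widehat s$, and set
\begin{equation}\label{eq:band}
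\widehat w=\Lambda\{w_T(\widehat s)+\eta_T(s_0)\}
\end{equation}
for a constant $\Lambda$. If a window is rejected already at $s_1$, set $\widehat B_t=0$ and $\widehat w=\infty$.

\subsection{Remark on the construction}

Condition (C3) does the estimating. The filter removes the level of the trend, as in difference-based estimation of partially linear models \citep{Yat97}. The increment $z_b$ is an instrument built from the regressor itself, a device familiar from predictive regression \citep{KMS15}. The gap makes it almost independent of the equilibrium errors in $\psi_b(e)$, so the short-run dynamics never have to be estimated.

Conditions (C1) and (C4) do the verifying. They rest on the fact that, for a fixed matrix $M$ and a non-degenerate random vector $S$, the length of $MS$ gives an upper confidence bound for $\|M\|$. \citet{Dix83} uses this fact with simulated vectors to bound matrix norms. Here the vector is the stochastic trend. Defining estimates by inequalities on the residuals follows \citet{DK01}, and the stopping rule is in the spirit of \citet{Lep90} and \citet{HN11}.

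\subsection{Assumptions}\label{sec:ass}

Fix $\kappa\ge1$, $\rho\in(0,1)$ and $R>0$. Let $F_t$ be the companion matrix of \eqref{eq:vecm} for the state $\mathbf X_t=(X_t',\dots,X_{t-k+1}')'$.

\paragraph{Assumption 1 (Innovations).} The $\varepsilon_t$ are independent with mean zero, $\Ex\varepsilon_t\varepsilon_t'\ge\kappa^{-1}I_p$, and $\Ex\exp(v'\varepsilon_t)\le\exp(\kappa\|v\|^2)$ for all $v$. The initial state is non-random with $\|\mathbf X_0\|\le\kappa$.

\paragraph{Assumption 2 (Bounds).} The norms of $\alpha_t$, $B_t$ and $\Gamma_{i,t}$ are at most $\kappa$, and $\alpha_t'\alpha_t\ge\kappa^{-1}I_r$.

\paragraph{Assumption 3 (Common-trend weights).} There are $p\times d$ matrices $\alpha_{\perp,t}$ with orthonormal columns and $\alpha_{\perp,t}'\alpha_t=0$ such that
\[
L_t=\alpha_{\perp,t}'(I_p,-\Gamma_{1,t},\dots,-\Gamma_{k-1,t})\qquad\text{satisfies}\qquad\|L_t-L_{t-1}\|\le\kappa/T .
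\]

\paragraph{Assumption 4 (Uniform $I(1)$ condition).} Let $\bar L_t=\alpha_{\perp,t}'(I_p-\sum_i\Gamma_{i,t})$, and let $N_t$ be the orthogonal projection onto the kernel of $L_t$. Then $\|(\bar L_t\beta_{\perp,t})^{-1}\|\le\kappa$ and
\[
\|F_tN_tF_{t-1}N_{t-1}\cdots F_{j+1}N_{j+1}\|\le\kappa\rho^{t-j},\qquad0\le j<t\le T.
\]

\medskip
Assumption 3 restricts the column space of $\alpha_t$ but not the speed of adjustment. It holds when $\alpha$ is a continuously differentiable function of $t/T$ and the $\Gamma_i$ are constant, as in \citet{LW26}.

Assumption 4 says that transitory movements die out, and it does not impose continuity. For $k=r=1$ we have $\|F_tN_t\|=|1+\beta_t'\alpha_t|$, so it holds, with suitable $\kappa$, whenever $|1+\beta_t'\alpha_t|\le\rho$ at each date. For general $k$ and $r$, take any constant system satisfying Johansen's $I(1)$ conditions. Its matrix $FN$ is a contraction in some norm, so the assumption holds for \emph{every} sequence $B_t$ in a small fixed neighbourhood of the constant value. The regression $y_t=B_tx_t+u_t$, with $(u_t,\Delta x_t)$ satisfying Assumption 1 and possibly correlated, is covered for every bounded sequence $B_t$.

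A bounded constant inside the cointegrating relation is also covered. It amounts to adding a constant to $y_t$, which leaves (C1)--(C4) unchanged. Unlike \citet{LW26}, we do not allow an unrestricted intercept or serially correlated $\varepsilon_t$.

Let $\Theta(0)$ be the set of all systems satisfying Assumptions 1--4. For a matrix function $f$ on $[0,1]$ and $j=\lceil s\rceil-1$, define
\[
\|f\|_s=\max\Big\{\max_{i\le j}\sup_u\|f^{(i)}(u)\|,\ \sup_{u\ne u'}\frac{\|f^{(j)}(u)-f^{(j)}(u')\|}{|u-u'|^{s-j}}\Big\}.
\]
For $s>1/2$, let $\Theta(s)$ consist of the systems in $\Theta(0)$ with
\begin{equation}\label{eq:smooth}
B_t=f\big(\max(t,t^*)/T\big)\qquad\text{for some $f$ with }\|f\|_s\le R .
\end{equation}
In these systems the equilibrium is constant before the intervention and moves smoothly after it. The classes shrink as $s$ increases.

\section{Large sample theory for the band}\label{sec:theory}

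The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,k,q,s_0,\kappa,\rho,R,\delta^*$ and the level $a$ below, unless stated otherwise.

\subsection{Common-trends representation}

\begin{lemma}[Representation under arbitrary change]\label{lem:rep}
For all large $T$, every system in $\Theta(0)$ can be written as
\[
X_t=G_tS_t+U_t,\qquad S_t=S_0+\sum_{j=1}^tH_j\varepsilon_j,\qquad U_t=\Psi_{t0}+\sum_{j=1}^t\Psi_{tj}\varepsilon_j,\qquad G_t=\beta_{\perp,t}A_t+D_t,
\]
where $S_0,H_j,\Psi_{tj},A_t,D_t$ are non-random and:
\begin{enumerate}
\item[(i)] the norms of $S_0,H_j,G_t,A_t,A_t^{-1}$ are at most $C$, $H_jH_j'\ge cI_d$, and $\|\Psi_{tj}\|\le C(\rho^{t-j}+1/T)$;
\item[(ii)] $\|A_t-A_{t'}\|\le C(\|B_t-B_{t'}\|+|t-t'|/T)$;
\item[(iii)] $\|D_t\|\le C\max_{0\le i<k}\|\Delta G_{t-i}\|$ for $t>k$;
\item[(iv)] $\|D_t\|\le C\big(\rho^t+1/T+\sum_{j=2}^t\rho^{t-j}\|\Delta B_j\|\big)$.
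\end{enumerate}
\end{lemma}

The matrix $D_t$ measures how far the system lags behind its moving equilibrium. It need not be small, so $\beta_t'X_t$ can be of order $\sqrt T$. Part (iv) shows that the lag is negligible on smooth paths. Part (iii) bounds it, on any path, by a quantity that (C1) can check.

\subsection{Coverage and width}

\begin{theorem}[Honest and adaptive band]\label{thm:upper}
Let $a\in(0,1)$, $s_0\in\{0\}\cup(1/2,\infty)$, and let $q\ge s_1=\max(1,s_0)$ be an integer. There are constants $\lambda,\Lambda,\Lambda'$ and $T_0$, depending only on $a,p,k,q,s_0,\kappa,\rho,R,\delta^*$, such that for $T\ge T_0$ the band of Section~\ref{sec:band} satisfies
\begin{equation}\label{eq:cover}
\inf_{\Theta(s_0)}\Prob\Big(\max_{t^*\le t\le T}\|\widehat B_t-B_t\|\le\widehat w\Big)\ge1-a
\end{equation}
and, for every $s\in[s_1,q]$,
\begin{equation}\label{eq:width}
\inf_{\Theta(s)}\Prob\Big(\widehat w\le\Lambda'\{w_T(s)+\eta_T(s_0)\}\Big)\ge1-a .
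\end{equation}
\end{theorem}

With $s_0=0$, \eqref{eq:cover} holds for paths with any number of jumps, spikes or oscillations. On such paths the band may be infinite. What the theorem excludes, except with probability $a$, is a band that is narrow and wrong.

\subsection{Optimality and the range of adaptation}

The lower bounds use the Gaussian systems
\begin{equation}\label{eq:sub}
y_t=B_tx_{t-k}+\varepsilon_t^y,\qquad\Delta x_t=\varepsilon_t^x,\qquad\varepsilon_t\sim N(0,I_p),\qquad\mathbf X_0=0,\qquad\|B_t\|\le1 .
\end{equation}
They have the form \eqref{eq:vecm} with $\alpha_t=-(I_r,0)'$ and $\Gamma_{i,t}=-\operatorname{diag}(I_r,0)$. Here $L_t$ is constant, $\bar L_t\beta_{\perp,t}=I_d$, and any product of $2k$ consecutive factors $F_tN_t$ vanishes. Hence all these systems lie in $\Theta(0)$ once $\kappa$ exceeds some $\kappa_0=\kappa_0(p,k,\rho)$.

\begin{theorem}[Lower bound]\label{thm:lower}
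Let $d\ge2$, $\kappa\ge\kappa_0$, $s_0\in\{0\}\cup(1/2,\infty)$, $s\ge\max(1,s_0)$ and $a'>0$. There is $c>0$, depending also on $s$ and $a'$, such that for all large $T$ every band satisfying \eqref{eq:cover} has
\[
\sup_{\Theta(s)}\Prob\Big(\widehat w\ge c\{w_T(s)+\eta_T(s_0)\}\Big)\ge1-2a-a' .
\]
\end{theorem}

Let $w_T^*(s\mid s_0)$ be the infimum of the numbers $v$ for which some band satisfies \eqref{eq:cover} and $\inf_{\Theta(s)}\Prob(\widehat w\le v)\ge1-a$. Then $w_T^*(s\mid s)$ is the best half-width available to an investigator who knows the smoothness.

\begin{corollary}[Exact range of adaptation]\label{cor:range}
Under the conditions of Theorem~\ref{thm:lower}, with $a<1/3$,
\[
w_T^*(s\mid s_0)\asymp w_T(s)+\eta_T(s_0),\qquad w_T^*(s\mid s)\asymp w_T(s).
\]
The two have the same order if and only if
\[
s<\frac{1+\sqrt2}{2}\quad\text{when }s_0=0,\qquad\qquad s\le s_0+\sqrt{s_0^2+s_0/2}\quad\text{when }s_0>\tfrac12 .
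\]
\end{corollary}

For Lipschitz paths the optimal order is therefore $T^{-4/9}(\log T)^{1/3}$, whether or not smoothness is assumed. An investigator who assumes only a Lipschitz path loses nothing in order up to $s=1+\sqrt{3/2}\approx2.22$, which includes twice differentiable paths.

Two remarks mark the limits of this result. First, coverage is unconditional, and it has to be. In \eqref{eq:sub} with $d\ge2$, adding to a row of $B_t$ a vector orthogonal to $x_{t-k}$ leaves the conditional law of $y$ given $x$ unchanged. No shrinking band can therefore cover all paths conditionally on $x$, or cover paths chosen with knowledge of the shocks. This reconciles the corollary with the fixed-regressor limits on adaptation of \citet{AK18}. It is a gain from not conditioning on an ancillary design, of the kind studied by \citet{Bro90}.

Second, the result concerns the equilibrium and does not extend to the speed of adjustment. In \eqref{eq:sub} with $B_t=0$, multiplying $\alpha_T$ by $1-\epsilon$ changes the law of the sample by a Kullback--Leibler divergence of $r\epsilon^2/2$ for every $T>k$. Honest bands for $\alpha_t$ thus cannot shrink without further restrictions. The two factors of $\Pi_t=\alpha_t\beta_t'$ differ in what the data can establish about them.

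\section{Testing algorithms}\label{sec:test}

\subsection{Test with non-smoothness as the null hypothesis}

Fix $s\in[1,q]$, and measure the distance of the path from smoothness by
\[
\operatorname{dist}_s(B)=\inf_{\|f\|_s\le R}\ \max_{t^*\le t\le T}\|B_t-f(t/T)\| .
\]
Compute the band with $s_0=0$, and let $v_T=\Lambda'\{w_T(s)+\eta_T(0)\}$. Declare the change \emph{smooth} if $\widehat w\le v_T$ and the band contains a path $f(t/T)$ with $\|f\|_s\le R$.

\begin{corollary}[Verification of smoothness]\label{cor:test}
For $T\ge T_0$, the change is declared smooth with probability at most $a$ under every system in $\Theta(0)$ with $\operatorname{dist}_s(B)>2v_T$. It is declared smooth with probability at least $1-2a$ under every system in $\Theta(s)$.
\end{corollary}

The null hypothesis includes departures that last for a single observation. In a regression with stationary regressors and Gaussian errors, a departure of vanishing size at one date could not be detected at all.

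\subsection{Jumps and kinks at unknown dates}

A single jump can make the band \eqref{eq:band} infinite everywhere. The following variant confines the damage. Take $s_0=0$, one fixed $s\in[1,q]$ and a fixed integer $J$. If more than $3J$ windows are rejected, report nothing. Otherwise report the estimates on the accepted windows, with half-width $\Lambda\{w_T(s)+\eta_T(0)\}$. Say that a path has \emph{at most $J$ breaks} if $\{1,\dots,T\}$ splits into at most $J+1$ intervals, on each of which \eqref{eq:smooth} holds with its own $f$.

\begin{theorem}[Band with breaks]\label{thm:breaks}
There are constants $\lambda$ and $\Lambda$, depending also on $J$, such that for all large $T$:
\begin{enumerate}
\item[(i)] under every system in $\Theta(0)$, with probability at least $1-a$, the band covers $B_t$ at all reported dates;
\item[(ii)] if the path also has at most $J$ breaks, then with probability at least $1-a$ all post-intervention dates further than $2n$ from every break are reported. Here $n/T\asymp w_T(s)^{1/s}\to0$.
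\end{enumerate}
\end{theorem}

Part (i) holds whether or not the path has at most $J$ breaks.

\section{Conclusion}\label{sec:concl}

Under Assumptions 1--4, gradual change in a cointegrating relation can be established from the data, up to a vanishing tolerance and with a controlled error probability. With two or more common trends and a Lipschitz path, doing so costs only a constant factor in precision. Corollary~\ref{cor:range} gives the exact order of the cost for smoother paths.

The results concern orders of magnitude. The constants $\lambda$ and $\Lambda$ depend on the bounds that define the model, and the proofs give conservative values. We have not calibrated them for finite samples. We also do not determine the optimal width for $s<1$, or for a single common trend, where Theorem~\ref{thm:upper} still applies. Deterministic trends and heavy-tailed innovations remain to be treated.

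\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $T$ is large. All $O(\cdot)$ and $o(\cdot)$ bounds are non-random and uniform over systems, trial values and windows.

\subsection*{Order calculations and standard facts}

Since $s=\theta/\{2(1-\theta)\}$ and $2/3\le\theta\le\theta(q)<1$, the definitions give
\begin{equation}\label{eq:orders}
\begin{gathered}
w\asymp\frac1m\sqrt{\frac{\log T}K}\asymp\Big(\frac nT\Big)^s,\qquad\Big(\frac mT\Big)^s\asymp\frac1{\sqrt{mT}},\qquad\eta\asymp\sqrt{\frac{\log T}{T\ell}},\\
m^3\ge T,\qquad T^c\le K\le m,\qquad\ell\le n\le T^{1-c},\qquad\frac1{\sqrt{mT}}+\frac{\sqrt{\log T}}{m^{3/2}}\le Cw .
\end{gathered}
\end{equation}
If $s_0>1/2$, then also $(\ell/T)^{s_0}\asymp\eta$ and $T^{-\min(s_0,1)}\le\eta$.

Norms on polynomials of bounded degree are equivalent. Hence the entries of the projection matrix $\cP_I$ are at most $C/|I|$ in absolute value, so that $\|\cP_Iv\|_I\le C\|v\|_I$. For the same reason, a polynomial $Q$ varies by at most $C\|Q\|_W/K$ within a block, and $K^{-1}\sum_b\|Q(t_b)\|^2\ge c\|Q\|_W^2$.

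We use Bernstein's inequality \citep[Section 2.8]{Ver18} in the following form. If $K$ independent variables have sub-exponential norms at most $v$, their average differs from its mean by more than $vz$, where $0<z\le1$, with probability at most $2\exp(-cKz^2)$.

\subsection*{Proof of Lemma~\ref{lem:rep}}

\begin{proof}
The argument is a perturbation estimate of the type used for exponential dichotomies \citep{Cop78}. Put $L_0=L_1$, $L_t^+=L_t'(L_tL_t')^{-1}$ and $\Phi_{tj}=F_t\cdots F_{j+1}$. We have $\|L_t^+\|\le1$ because $L_tL_t'\ge I_d$. Multiplying the noiseless version of \eqref{eq:vecm} by $\alpha_{\perp,t}'$ shows that $L_tF_t=L_t$.

\emph{Bounds on solutions.} Let $v_t=\Phi_{tj}v_j$ and $\vartheta_t=L_tv_t$. For $t>j$ we have $\vartheta_t=L_tv_{t-1}$, and therefore $v_t=F_tN_tv_{t-1}+F_tL_t^+\vartheta_t$. Assumptions 3 and 4 give
\begin{equation}\label{eq:rec}
\|v_t\|\le C_0\Big(\rho^{t-j}\|v_j\|+\sum_{i=j+1}^t\rho^{t-i}\|\vartheta_i\|\Big),\qquad\|\vartheta_t-\vartheta_{t-1}\|\le\frac\kappa T\|v_{t-1}\|,
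\end{equation}
for some $C_0\ge1$. Thus $\|\vartheta_t\|\le\|\vartheta_j\|+CT^{-1}(\|v_j\|+\sum_{j<i<t}\|\vartheta_i\|)$. Gronwall's inequality gives $\|\vartheta_t\|\le C(\|\vartheta_j\|+\|v_j\|/T)$, and so
\begin{equation}\label{eq:sol}
\|\Phi_{tj}v\|\le C(\rho^{t-j}+1/T)\|v\|+C\|L_jv\|\qquad\text{for all }v .
\end{equation}

Now take $j=0$ and $v_0=L_0^+\vartheta_0$. We claim that $\|v_t\|\le C_*\|\vartheta_t\|$, where $C_*=C_0/(1-\sqrt\rho)$. This holds at $t=0$. If it holds before $t$, then for $1\le i\le t$,
\[
\|\vartheta_i\|\ge(1-\kappa C_*/T)\|\vartheta_{i-1}\|\ge\sqrt\rho\,\|\vartheta_{i-1}\|,
\]
and the first bound in \eqref{eq:rec} gives the claim at $t$. It follows that $\|\vartheta_t\|\ge(1-\kappa C_*/T)^T\|\vartheta_0\|\ge c\|\vartheta_0\|$. Therefore $\mathbf G_t=\Phi_{t0}L_0^+$ and $V_t=L_t\mathbf G_t$ satisfy
\[
\|\mathbf G_t\|+\|V_t\|+\|V_t^{-1}\|\le C,\qquad\|\Delta V_t\|\le C/T .
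\]

\emph{Parts (i) and (ii).} With $\iota=(I_p,0,\dots,0)'$ we have $\mathbf X_t=\Phi_{t0}\mathbf X_0+\sum_{j=1}^t\Phi_{tj}\iota\varepsilon_j$. Define
\begin{gather*}
G_t=\iota'\mathbf G_t,\qquad H_j=V_j^{-1}\alpha_{\perp,j}',\qquad S_0=L_0\mathbf X_0,\qquad A_t=(\bar L_t\beta_{\perp,t})^{-1}V_t,\\
\Psi_{tj}=\iota'\Phi_{tj}(\iota-\mathbf G_jH_j)\quad(j\ge1),\qquad\Psi_{t0}=\iota'\Phi_{t0}(\mathbf X_0-\mathbf G_0S_0),
\end{gather*}
and $D_t=G_t-\beta_{\perp,t}A_t$. The representation holds because $\Phi_{tj}\mathbf G_j=\mathbf G_t$. Since $L_j(\iota-\mathbf G_jH_j)=0$ and $L_0(\mathbf X_0-\mathbf G_0S_0)=0$, the bound on $\Psi_{tj}$ follows from \eqref{eq:sol}. The other claims in (i) and (ii) follow from the bounds on $V_t$ and Assumptions 2--4.

\emph{Part (iii).} Let $\omega_t=\max_{0\le i<k}\|\Delta G_{t-i}\|$. The blocks of $\mathbf G_t$ are $G_t,\dots,G_{t-k+1}$, and $G_t$ solves \eqref{eq:vecm} without noise. Hence $\alpha_t\beta_t'G_{t-k}=O(\omega_t)$, and Assumption 2 gives $\beta_t'G_t=O(\omega_t)$. Writing $G_t^x$ for the last $d$ rows of $G_t$, this says that $G_t=\beta_{\perp,t}G_t^x+O(\omega_t)$. Then $V_t=\bar L_tG_t+O(\omega_t)=\bar L_t\beta_{\perp,t}G_t^x+O(\omega_t)$. So $G_t^x=A_t+O(\omega_t)$, which proves (iii).

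\emph{Part (iv).} Let $\widetilde{\mathbf G}_t$ stack $k$ copies of $\beta_{\perp,t}A_t$, and let $\mathbf D_t=\mathbf G_t-\widetilde{\mathbf G}_t$. We have $F_t\widetilde{\mathbf G}_t=\widetilde{\mathbf G}_t$ and $L_t\widetilde{\mathbf G}_t=V_t=L_t\mathbf G_{t-1}$. Thus
\[
\mathbf D_t=F_t(\mathbf G_{t-1}-\widetilde{\mathbf G}_t)=F_tN_t(\mathbf D_{t-1}-\Delta\widetilde{\mathbf G}_t),\qquad t\ge2 .
\]
By (ii), $\|\Delta\widetilde{\mathbf G}_t\|\le C(\|\Delta B_t\|+1/T)$. Iterating and using Assumption 4 proves (iv).
\end{proof}

By part (i), for a unit vector $v$ and $t\ge t^*-k$, the variable $v'S_t$ is a constant plus a sum of independent terms with bounded third moments and total variance of order $T$. Apply the Berry--Esseen theorem with $v$ a leading right singular vector of a non-random matrix $M\ne0$. This gives
\begin{equation}\label{eq:probe}
\Prob\big(\|MS_t\|\le z\sqrt T\|M\|\big)\le C(z+T^{-1/2}),\qquad z>0 .
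\end{equation}

\subsection*{Stochastic bounds}

For a given window and polynomial $P$, define
\[
u_t=\beta_t'U_t,\qquad E_t=(I_r,-P(t))G_t,\qquad\bar E_b=\frac1m\sum_{t\in I_{b,q}}E_t,\qquad\sigma_b=\sum_{j\in J_b}H_j\varepsilon_j .
\]
The matrix $\Sigma_b=\Ex\sigma_b\sigma_b'$ lies between $cmI_d$ and $CmI_d$. Put
\[
Z^\circ(Q)=\frac1K\sum_b\psi_b(e)'Q(t_b)A_{t_b}\sigma_b,\qquad\bar Z(Q)=\frac1K\sum_b\tr\{\bar E_b'Q(t_b)A_{t_b}\Sigma_b\}.
\]

\begin{lemma}\label{lem:event}
For each system in $\Theta(0)$ there is an event $\cE$ of probability at least $1-a/2$ on which the following hold for all trial values on the grid and all windows.
\begin{enumerate}
\item[(a)] $\|S_t\|\le C\sqrt T$, $\|S_t-S_{t'}\|\le C\sqrt{|t-t'|\log T}$ and $\|U_t\|\le C\sqrt{\log T}$ for all $t,t'$.
\item[(b)] $K^{-1}\sum_b\|\psi_b(u)\|^2\le C/m$, and $\|\cP_I(u-\cP_Wu)\|_I\le C\sqrt T\eta$ for all $I$ in (C4).
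\item[(c)] For all polynomials with $\|P\|_W\le2\kappa$ and $\|Q\|_W\le1$,
\[
|Z^\circ(Q)-\bar Z(Q)|\le C\sqrt{\log T/K}\,\big(1+\sqrt m\,\bar e+m\|E\|_W\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) holds with probability at least $1-a/4$ by Kolmogorov's inequality. Each of the other events used below fails with probability at most $T^{-C'}$, where $C'$ can be made as large as we wish by increasing $C$. There are polynomially many of them, so they hold together with probability $1-o(1)$.

Let $U_t^\circ=\sum_{t-m<j\le t}\Psi_{tj}\varepsilon_j$ for $t\ge t^*$. Sub-Gaussian tail bounds and Lemma~\ref{lem:rep}(i) give the rest of (a), and also
\begin{equation}\label{eq:trunc}
\|U_t-U_t^\circ\|\le C\sqrt{\log T/T}.
\end{equation}

The array $(\|\Psi_{tj}\|)$ has bounded row and column sums. By Schur's test, the random part of $\sum_tc_tu_t$ is therefore sub-Gaussian with variance proxy at most $C\sum_tc_t^2$, for any non-random weights $c_t$ on $W$. Its mean is $O(\sum_t|c_t|/T)$. The weights in the second part of (b) have $\sum_tc_t^2\le C/\ell$ and $\sum_t|c_t|\le C$, which proves that part. In the same way, the vectors $\psi_b(\beta'U^\circ)$ have variance proxy at most $C/m$, and they are independent across $b$. Bernstein's inequality and \eqref{eq:trunc} prove the first part of (b). Bernstein's inequality also gives
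\begin{equation}\label{eq:sig}
K^{-1}\textstyle\sum_b\|\sigma_b\|^2\le Cm .
\end{equation}

For (c), first fix $P$ and $Q$. Since $e_t=E_tS_t+(I_r,-P(t))U_t$, we can write
\[
\psi_b(e)=\phi_b+\bar E_b\sigma_b+\varrho_b,\qquad\varrho_b=\psi_b\big((I_r,-P)(U-U^\circ)\big).
\]
Among the sets $I_{b,i}$, only $I_{b,q}$ comes after $J_b$, and it has coefficient one in $\psi_b$. For $t\in I_{b,q}$, the gap ensures that $U_t^\circ$ involves no innovation from $J_b$. Hence $\phi_b$ is measurable with respect to
\[
\mathcal F_b=\sigma(\varepsilon_j:\ j\le t_{b+1},\ j\notin J_b).
\]
These $\sigma$-fields increase with $b$. The vector $\sigma_b$ is independent of $\mathcal F_b$ and is $\mathcal F_{b+1}$-measurable for $b<K$. We treat the three terms in turn.

Put $Y=\sum_b\phi_b'Q(t_b)A_{t_b}\sigma_b$ and $\Upsilon=m\sum_b\|\phi_b\|^2$. Successive conditioning gives $\Ex\exp(\nu Y-C\nu^2\Upsilon)\le1$ for every real $\nu$. By Markov's inequality we may therefore assume that $\nu Y\le C\nu^2\Upsilon+C\log T$ for all $\nu=\pm2^{-i}\sqrt{\log T}$ with integer $0\le i\le10\log T$. Under (a) we have $\Upsilon\le T^4$. Choosing $i$ with $4^{i-1}\le1+\Upsilon\le4^i$ gives
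\[
|Y|\le C\sqrt{(1+\Upsilon)\log T}.
\]
By the triangle inequality, \eqref{eq:trunc} and \eqref{eq:sig}, we have $\sqrt{\Upsilon/K}\le\sqrt m\,\bar e+Cm\|E\|_W+C$. So $|Y|/K$ obeys the bound in (c).

The variables $\sigma_b'\bar E_b'Q(t_b)A_{t_b}\sigma_b$ are independent with sub-exponential norms at most $Cm\|E\|_W$. Their average has mean $\bar Z(Q)$, and by Bernstein's inequality it is within $Cm\|E\|_W\sqrt{\log T/K}$ of that mean. The terms $\varrho_b$ contribute at most $C\sqrt{m\log T/T}\le C\sqrt{\log T/K}$. This proves (c) for fixed $(P,Q)$.

Apply this to a $T^{-5}$-net of the pairs $(P,Q)$, which has polynomially many points. Under (a), both sides of (c) are Lipschitz in $(P,Q)$ with constant at most $T^3$, and the right side exceeds $1/T$. So (c) extends to all pairs.
\end{proof}

On $\cE$, Lemma~\ref{lem:rep} gives, for $\|P\|_W\le2\kappa$ and $t\in W$,
\begin{align}
x_t&=A_tS_t+O(\sqrt T\|D_t\|+\sqrt{\log T}),\label{eq:x}\\
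e_t&=\{B_t-P(t)\}x_t+u_t+O(\sqrt T\|D_t\|),\label{eq:e}\\
E_t&=\{B_t-P(t)\}A_t+O(\|D_t\|).\label{eq:E}
\end{align}
Let $\omega$ be the largest value of $\|B_t-B_{t'}\|$ with $t$ and $t'$ in a common block $[t_b,t_{b+1}]$. By \eqref{eq:x} and Lemma~\ref{lem:rep}(ii),
\[
\max_b\|z_b-A_{t_b}\sigma_b\|\le C\big\{\sqrt T(\omega+\|D\|_W)+m/\sqrt T+\sqrt{\log T}\big\}.
\]
For $\|Q\|_W\le1$, the difference $|Z(Q)-Z^\circ(Q)|$ is at most $\bar e$ times this bound. Combining this with Lemma~\ref{lem:event}(c) and \eqref{eq:orders}, we obtain on $\cE$
\begin{equation}\label{eq:key}
\frac{|Z(Q)-\bar Z(Q)|}m\le C(1+\sqrt m\,\bar e)\Big(w+\|D\|_W+\omega\sqrt{T/m^3}\Big)+o(1)\|E\|_W .
\end{equation}
No smoothness has been used so far.

\subsection*{Acceptance of smooth windows}

\begin{lemma}\label{lem:accept}
There is a constant $\lambda$ with the following property. Consider a system in $\Theta(0)$ and a window at trial value $s$. Suppose that $B_t=f(t/T)$ on $W$ with $\|f\|_s\le R$, and that $\|\Delta B_t\|\le R/T$ for $\tau-(\log T)^2\le t\le\tau+n$. Then $W$ is accepted on $\cE$.
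\end{lemma}

\begin{proof}
On $[\tau-k,\tau+n]$, Lemma~\ref{lem:rep}(ii) and (iv) give $\|D_t\|\le C/T$ and $\|G_t-G_{t'}\|\le C|t-t'|/T$. The identity
\begin{equation}\label{eq:incr}
X_t-X_{t'}=(G_t-G_{t'})S_t+G_{t'}(S_t-S_{t'})+U_t-U_{t'}
\end{equation}
and Lemma~\ref{lem:event}(a) then give (C1) with $C$ in place of $\lambda$.

Let $P$ be the Taylor polynomial of $f(t/T)$ of degree $\lceil s\rceil-1$ at $\tau$. Then $\|B-P\|_W\le C(n/T)^s\le Cw$, so $\|P\|_W\le2\kappa$. By \eqref{eq:e} and Lemma~\ref{lem:event}(a) and (b), condition (C4) holds with a constant $C$. Since $\psi_b(P)=0$,
\[
\psi_b(e)=\psi_b(B)x_{t_b}+\psi_b\big((B-P)(x-x_{t_b})\big)+\psi_b(u)+O(T^{-1/2}).
\]
A Taylor expansion within the block bounds the first term by $C(m/T)^s\sqrt T\le Cm^{-1/2}$. The second term is at most $Cw\sqrt{m\log T}=o(m^{-1/2})$. With Lemma~\ref{lem:event}(b) we get $\sqrt m\,\bar e\le C$.

Finally, $\omega\le Cm/T$, and $\|E\|_W\le Cw$ by \eqref{eq:E}. Thus $|\bar Z(Q)|\le Cmw$, and \eqref{eq:key} gives $|Z(Q)|\le Cmw$. None of these constants depends on $\lambda$, so we take $\lambda$ larger than all of them.
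\end{proof}

\subsection*{Accuracy of accepted windows}

\begin{lemma}\label{lem:sound}
Fix $\lambda\ge1$ and $\epsilon>0$. There is a constant $\Lambda$ such that, for every system in $\Theta(s_0)$, each window at each trial value can be labelled non-randomly as good or bad, so that:
\begin{enumerate}
\item[(i)] if $W$ is good, then on $\cE$ every admissible $P$ satisfies $\|P-B\|_W\le\Lambda(w+\eta)$;
\item[(ii)] if $W$ is bad, then $\Prob(\cE\cap\{W\text{ is accepted}\})\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants may now depend on $\lambda$. After Step 1 they may also depend on the constant $C_1$ chosen there.

\emph{Step 1: rapid movement of the trend loadings is detected.} Suppose that $\|G_t-G_{t'}\|>C_1\sqrt{|t-t'|\log T/T}$ for some $t\ne t'$ in $[\tau-k,\tau+n]$, and fix one such pair. On $\cE$, condition (C1) and \eqref{eq:incr} imply
\[
\|(G_t-G_{t'})S_t\|\le C\sqrt{|t-t'|\log T}\le(C/C_1)\sqrt T\,\|G_t-G_{t'}\| .
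\]
By \eqref{eq:probe}, this has probability at most $\epsilon$ if $C_1$ is large. Fix such a $C_1$ and label these windows bad.

For every other window,
\begin{equation}\label{eq:mod}
\|G_t-G_{t'}\|\le C_1\sqrt{|t-t'|\log T/T},\qquad\tau-k\le t,t'\le\tau+n .
\end{equation}
Then $\|D\|_W\le C\eta$. This follows from Lemma~\ref{lem:rep}(iii) if $s_0=0$. If $s_0>1/2$, it follows from Lemma~\ref{lem:rep}(iv), because $\|\Delta B_j\|\le RT^{-\min(s_0,1)}$. The two blocks of $G_t-D_t$ are $B_tA_t$ and $A_t$, and $A_t^{-1}$ is bounded. So \eqref{eq:mod} also gives
\begin{equation}\label{eq:osc}
\|A-A_\tau\|_W+\|B-B_\tau\|_W\le C\sqrt{n\log T/T}=o(1).
\end{equation}

\emph{Step 2: the error is bounded by a non-random quantity.} Let $P^*=\cP_WB$, $g=B-P^*$ and $\bar g=\|g\|_W$. By \eqref{eq:osc}, $\|P^*-B_\tau\|_W\le C\sqrt{n\log T/T}$, and so $\omega\le2\bar g+CK^{-1}\sqrt{n\log T/T}$. Using $m^3\ge T$ and $n\asymp mK$, we get
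\[
\omega\sqrt{T/m^3}\le2\bar g+Cw .
\]
Work on $\cE$, let $P$ be admissible, and put $\nu=\|P^*-P\|_W$. If $\nu>0$, take $Q=(P^*-P)/\nu$. By \eqref{eq:E} and \eqref{eq:osc},
\[
\|E\|_W\le C(\nu+\bar g+\eta),\qquad\bar E_b=\nu Q(t_b)A_{t_b}+O(\bar g+\eta)+o(1)\nu .
\]
Now $\Sigma_b\ge cmI_d$, $\|A_{t_b}^{-1}\|\le C$ and $K^{-1}\sum_b\|Q(t_b)\|^2\ge c$. Hence
\[
\bar Z(Q)/m\ge c\nu-C(\bar g+\eta).
\]
On the other hand, (C2), (C3) and \eqref{eq:key} give $\bar Z(Q)/m\le C(w+\eta+\bar g)+o(1)\nu$. Thus $\nu\le C(w+\eta+\bar g)$, which also holds when $\nu=0$. We conclude that
\begin{equation}\label{eq:err}
\|B-P\|_W\le C_2(w+\eta+\bar g).
\end{equation}

\emph{Step 3: a large value of $\bar g$ is detected.} Let $C_3$ be a large constant, on which the other constants will not depend. If $\bar g\le C_3(w+\eta)$, label $W$ good. Then \eqref{eq:err} gives (i) with $\Lambda=C_2(1+C_3)$.

Otherwise label $W$ bad. Choose $t_0\in W$ with $\|g_{t_0}\|=\bar g$, and an interval $I\subset W$ of $\ell$ dates containing $t_0$. The matrix $\Xi=(\cP_Ig)_{t_0}$ is non-random, and $g_{t_0}-\Xi=(B-\cP_IB)_{t_0}$. This difference is zero if $s_0=0$, since then $\ell=1$. If $s_0>1/2$, it is $O((\ell/T)^{s_0})=O(\eta)$ by Taylor's theorem. So, for large $C_3$,
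\[
\bar g/2\le\|\Xi\|\le C\bar g,\qquad\|\Xi A_\tau\|\ge c\bar g .
\]
Suppose that $\cE$ occurs and some $P$ is admissible. By \eqref{eq:e}, (C1) and \eqref{eq:err}, for $t\in W$,
\[
e_t=\{B_t-P(t)\}x_\tau+u_t+O\big((w+\eta+\bar g)\sqrt{n\log T}+\sqrt T\eta\big).
\]
Apply $\cP_I(1-\cP_W)$ and evaluate at $t_0$. The data-dependent polynomial $P$ disappears, and the first term becomes $\Xi x_\tau$. By (C4) and Lemma~\ref{lem:event}(b),
\[
\|\Xi x_\tau\|\le C\sqrt T(w+\eta)+o(1)\sqrt T\,\bar g .
\]
By \eqref{eq:x}, $x_\tau=A_\tau S_\tau+O(\sqrt{\log T})$. It follows that
\[
\|\Xi A_\tau S_\tau\|\le\{C/C_3+o(1)\}\sqrt T\,\|\Xi A_\tau\| .
\]
By \eqref{eq:probe}, this has probability at most $\epsilon$ when $C_3$ is large. This proves (ii).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:accept}, and $\Lambda$ from Lemma~\ref{lem:sound} with $\epsilon=a/2$. Fix a system in $\Theta(s_0)$. If no window is bad at any grid value, the band covers on $\cE$.

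Otherwise, let $\bar s$ be the smallest grid value with a bad window, and fix one such window. Both choices are non-random. With probability at least $1-a$, the event $\cE$ occurs and this window is rejected. In that case either $\widehat w=\infty$, or $\widehat s<\bar s$ and all windows used by the band are good. This proves \eqref{eq:cover}. Only one bad window has been used, so no union bound is needed.

For a system in $\Theta(s)$, the classes are nested, so Lemma~\ref{lem:accept} applies to all windows at all grid values up to $s$. Hence $\widehat s\ge s-1/\log T$ on $\cE$. On $[1,q]$ the function $\log w_T(\cdot)$ is decreasing, with derivative of size $O(\log T)$. So $w_T(\widehat s)\le Cw_T(s)$, which proves \eqref{eq:width}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It is enough to prove the bound separately for $\eta=\eta_T(s_0)$ and for $w=w_T(s)$. We use the systems \eqref{eq:sub}. In them the law of $x$ does not depend on $B$, and given $x$ the $y_t$ are independent $N(B_tx_{t-k},I_r)$. Fix a smooth function $\varphi$ with compact support in $(0,1)$, with $0\le\varphi\le1$ and $\varphi(1/2)=1$.

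\emph{Part 1: the term $\eta$.} This is the standard mixture argument, as in \citet{HN11}. Choose $M\ge T^c$ disjoint intervals $(\tau_l,\tau_l+2\ell]$ in $(t^*,T]$. Under $\Prob_0$, let $B=0$. Under $\Prob_l$, let the $(1,1)$ entry of $B_t$ be $\epsilon\eta\,\varphi((t-\tau_l)/(2\ell))$, with the other entries zero. For small $\epsilon$ these systems lie in $\Theta(s_0)$, and $\Prob_0$ lies in $\Theta(s)$.

Choose $C_4$ so that $\max_t\|x_t\|\le C_4\sqrt T$ with probability at least $1-a'/2$. Given such an $x$, the likelihood ratios $d\Prob_l/d\Prob_0$ are independent under $\Prob_0$. They have mean one and second moment at most
\[
\exp(2\ell\epsilon^2\eta^2C_4^2T)\le T^{C\epsilon^2C_4^2}.
\]
For small $\epsilon$ the variance of their average therefore tends to zero. So $\Prob_0$ and $M^{-1}\sum_l\Prob_l$ are eventually within total variation distance $a'$.

Consider the event that the band contains the zero path and $\widehat w<\epsilon\eta/2$. On this event it contains none of the alternatives, so the event has probability at most $a$ under each $\Prob_l$. Its probability under $\Prob_0$ is then at most $a+a'$. Adding the probability of non-coverage gives $\Prob_0(\widehat w<\epsilon\eta/2)\le2a+a'$.

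\emph{Part 2: a prior for the term $w$.} Take $m$ and $K$ as in Section~\ref{sec:band}, and choose $j_*$ with $K\le2^{j_*}<2K$. In the rest of this proof put $n=m2^{j_*}$ and $h=n/T$. Direct calculation gives
\begin{equation}\label{eq:lo}
h^s\asymp w,\qquad h^{2s}nm\asymp\log T,\qquad h\,2^{2sj_*}\asymp\log T .
\end{equation}
Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(u-i)=1$. Put $\chi_{j,i}(u)=\chi(2^ju-i)$ for $0\le i\le2^j$. For each $j$ these functions sum to one on $[0,1]$. Let $\mu_j=2^{-js-(j_*-j)/2}$.

Choose $M\ge T^c$ disjoint windows $(\tau,\tau+n]$ in $(t^*,T]$. On each window, with $u=(t-\tau)/n$, set the first two entries of the first row of $B_t$ equal to
\begin{equation}\label{eq:prior}
f_\gamma(u)=c_1h^s\varphi(u)\Big\{\sum_{i=0}^1\gamma_{0,i}\chi_{0,i}(u)+\sum_{j=1}^{j_*}\mu_j\sum_{|i'-2i|\le2}\gamma_{j,i,i'}\,\chi_{j-1,i}(u)\chi_{j,i'}(u)\Big\}.
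\end{equation}
All other entries are zero, and $B_t=0$ outside the windows. The products with $|i'-2i|>2$ vanish identically. The coefficients $\gamma$ lie in $\mathbb R^2$. Their coordinates are independent, within and across windows, with density $\pi_0(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

At each level the supports have bounded overlap. The level-$j$ term in braces thus has H\"older norm of order $s$ at most $C\mu_j2^{js}=C2^{-(j_*-j)/2}$, which is summable over $j$. For a small constant $c_1\le1$, the prior is therefore carried by $\Theta(s)$.

\emph{Part 3: a shift that is hard to see.} Fix a window, and define
\[
\xi_t=T^{-1/2}(x_{2,t-k},\,-x_{1,t-k}),\qquad\xi_{j,i}=\xi_{\tau+in2^{-j}},\qquad\widetilde\xi_t=\sum_i\xi_{j_*,i}\,\chi_{j_*,i}(u).
\]
The vector $\xi_t$ is orthogonal to $(x_{1,t-k},x_{2,t-k})$. Define a shift $\delta$ of the coefficients, depending on $x$ only, by
\[
\delta_{0,i}=\xi_{0,i},\qquad\delta_{j,i,i'}=(\xi_{j,i'}-\xi_{j-1,i})/\mu_j .
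\]
The sum over $j$ in \eqref{eq:prior} telescopes, and so
\begin{equation}\label{eq:shift}
f_{\gamma+\epsilon\delta}(u)-f_\gamma(u)=\epsilon c_1h^s\varphi(u)\,\widetilde\xi_t .
\end{equation}

For $j\ge1$ the vector $\delta_{j,i,i'}$ is centred Gaussian. Since $s\ge1$, \eqref{eq:lo} gives
\[
\Ex\|\delta_{j,i,i'}\|^2\le Ch2^{-j}\mu_j^{-2}\le C\frac{\log T}K,\qquad\Ex\|\delta\|^2\le C+Ch\sum_{j=1}^{j_*}\mu_j^{-2}\le C\log T .
\]
Also $\Ex\|\widetilde\xi_t-\xi_t\|^2\le Cm/T$. Call the window \emph{regular} if
\[
\|\xi_{\tau+n/2}\|\ge C_5^{-1},\quad\max_{\tau\le t\le\tau+n}\|\xi_t\|\le C_5,\quad\|\delta\|^2\le C_5\log T,\quad T\sum_{t=\tau+1}^{\tau+n}\|\widetilde\xi_t-\xi_t\|^2\le C_5nm,
\]
and all coordinates of $\delta$ are at most $C_5$ in absolute value. There are $O(K)$ coordinates. By Gaussian tail and small-ball bounds, and the inequalities of Kolmogorov and Markov, a large $C_5$ makes each window regular with probability at least $1-a'/4$. Then at least half of the windows are regular with probability at least $1-a'/2$.

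Condition on $x$ and take a regular window. Constants may now depend on $C_5$. Let $p_0(\gamma,y)$ be the joint density of the coefficients and observations of this window, and let $p_1(\gamma,y)=p_0(\gamma+\epsilon\delta,y)$. We bound their affinity $\int\sqrt{p_0p_1}$ from below.

The derivative of $\sqrt{\pi_0}$ has squared $L^2$ norm $\pi^2/4$. So the affinity between $\pi_0$ and its translate by $z$ is at least $1-\pi^2z^2/8\ge e^{-Cz^2}$ for $|z|\le1/2$. If $\epsilon C_5\le1/2$, the prior thus contributes a factor of at least $\exp(-C\epsilon^2\log T)$.

By \eqref{eq:shift} and the orthogonality of $\xi_t$, the change in the conditional mean of the observations has squared norm at most
\[
\epsilon^2h^{2s}\sum_t\|\widetilde\xi_t-\xi_t\|^2\,T\|\xi_t\|^2\le C\epsilon^2h^{2s}nm\le C\epsilon^2\log T .
\]
This change does not depend on $\gamma$. Two normal laws with identity covariance whose means differ by $v$ have affinity $\exp(-\|v\|^2/8)$. Hence $\int\sqrt{p_0p_1}\ge T^{-C\epsilon^2}$.

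\emph{Part 4: conclusion.} At $u=1/2$ we have $\widetilde\xi_t=\xi_t$. So the shift \eqref{eq:shift} has length at least $2c_2w$ there, for a constant $c_2>0$ proportional to $\epsilon$. Let $\widehat f$ be any estimator of $f_\gamma(1/2)$ based on $x$ and the observations of the window. The events
\[
\{\|\widehat f-f_\gamma(1/2)\|<c_2w\}\qquad\text{and}\qquad\{\|\widehat f-f_{\gamma+\epsilon\delta}(1/2)\|<c_2w\}
\]
are disjoint. By a change of variables, the first has the same probability $\varpi$ under $p_0$ as the second has under $p_1$. Therefore
\[
2(1-\varpi)\ge\int\min(p_0,p_1)\ge\tfrac12\Big(\int\sqrt{p_0p_1}\Big)^2,
\]
where the second step is Le Cam's inequality \citep[Lemma 2.3]{Tsy09}. Thus $\varpi\le1-T^{-C\epsilon^2}/4$.

Given $x$, the pairs $(\gamma,y)$ of different windows are independent, so the posterior is a product over windows. For any estimator, the posterior probability of an error below $c_2w$ at every midpoint is at most the product of the largest posterior probabilities attainable in the separate windows. These factors are independent given $x$. For a regular window the factor has mean at most $1-T^{-C\epsilon^2}/4$, by the bound on $\varpi$. Averaging over the prior and over $x$, we obtain
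\[
\Prob\Big(\max_{t^*\le t\le T}\|\widehat B_t-B_t\|<c_2w\Big)\le\frac{a'}2+\big(1-T^{-C\epsilon^2}/4\big)^{M/2}\le a'
\]
for small fixed $\epsilon$ and large $T$. The prior is carried by $\Theta(s)\subset\Theta(s_0)$, so the band covers with probability at least $1-a$. Hence $\Prob(\widehat w\ge c_2w)\ge1-a-a'$ on average over the prior, and so for some system in $\Theta(s)$.
\end{proof}

\subsection*{Proofs of Corollaries~\ref{cor:range} and~\ref{cor:test}}

\begin{proof}
For Corollary~\ref{cor:range}, use Theorem~\ref{thm:upper} with $q\ge s$, and Theorem~\ref{thm:lower} with $a'<1-3a$. This gives the first order relation. The second follows because $\eta_T(s)\le w_T(s)$. The two orders agree exactly when $\eta_T(s_0)=O(w_T(s))$.

For $s_0=0$ this means $\theta(s)^2<1/2$. Equality is excluded because $\theta(s)<1$ in the logarithmic factor. For $s_0>1/2$ it means $\theta(s)^2\le\theta(s_0)$. Equality is now allowed because $\theta(s_0)\le\theta(s)$. The first condition is $s<(1+\sqrt2)/2$. The second is $4s^2-8s_0s-2s_0\le0$, which is the stated range.

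For Corollary~\ref{cor:test}, if the band covers and the change is declared smooth, then $\operatorname{dist}_s(B)\le2v_T$. So the first claim follows from \eqref{eq:cover}. Under $\Theta(s)$, the change is declared smooth whenever the events in \eqref{eq:cover} and \eqref{eq:width} both occur.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:breaks}}

\begin{proof}
Lemmas~\ref{lem:event}--\ref{lem:sound} apply with the grid replaced by $\{s\}$. Take $\lambda$ from Lemma~\ref{lem:accept}, and $\Lambda$ from Lemma~\ref{lem:sound} with $\epsilon=a/\{2(3J+1)\}$.

Select all the bad windows if there are at most $3J$, and any fixed $3J+1$ of them otherwise. With probability at least $1-a$, the event $\cE$ occurs and all selected windows are rejected. In the first case every accepted window is good. In the second, nothing is reported. This proves (i).

For (ii), each break violates the hypothesis of Lemma~\ref{lem:accept} for at most three windows, all lying within $2n$ dates of it. On $\cE$ every other window is accepted. So at most $3J$ windows are rejected, and all dates further than $2n$ from the breaks are reported.
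\end{proof}

\end{document}
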